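# How Many Directions Must a Forward Search Look Ahead in Sufficient Dimension Reduction?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Huang and Chiang (2017) estimate the structural dimension by raising a working dimension until cross-validation first fails to improve. This presumes that information missed by a subspace becomes visible when one direction is added. We determine how many directions are needed. Let the regression function be bounded, with $s$ bounded derivatives, where $2s$ exceeds the structural dimension. Let the covariate density be a mixture of $J$ positive log-concave densities whose logarithms grow at most polynomially. If a subspace has excess risk $R$, then $J+1$ further directions always recover $R^{1+O(1/s)}$, up to logarithms. For some such designs, and structural dimension above $J$, any $J$ directions may recover only $R^{2-o(1)}$, however large $s$ is. Among densities proportional to $e^{-V}$ in three or more dimensions, with $V$ smooth and homogeneous of degree at least one, two directions suffice exactly when $V$ is convex. For a binary response, under further smoothness conditions and with a kernel of high enough order, the look-ahead that cross-validation needs to attain the known-subspace rate up to logarithms is exactly $\min(J+1,D)$, where $D$ bounds the structural dimension. With less, its worst-case squared error can exceed $n^{-1/2}$.

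**KEYWORDS:** Central subspace; Cross-validation; Forward search; Log-concavity; Lower bound; Radon transform; Structural dimension

## 1. Introduction

In the sufficient dimension reduction (SDR) model, a response $Y$ depends on $p$-dimensional covariates $X$ through

$$F_Y(y|x)=F(y,B_0^\top x),\tag{1.1}$$

where $F$ is unknown and the $d_0$ columns of $B_0$ span the central subspace (Li 1991; Cook 1998). Xia et al. (2002) and Wang and Xia (2008) chose the structural dimension $d_0$ by cross-validation. Huang and Chiang (2017) estimated the dimension, basis and bandwidths from one leave-one-out criterion. Their algorithm starts at dimension zero and stops at the first local minimum, and their theory concerns a fixed distribution.

A rule of this kind infers that little remains to be explained because one more direction explains little. Related work assumes what is needed for such a step. Azadkia and Chatterjee (2021) assumed a lower bound on the one-step gain in forward variable selection. Yang and Yang (2024) assumed that underfitted SDR models are separated from the truth. Wang et al. (2026) noted that matching a first-local-minimum rule with the global oracle would require conditions on the shape of the risk curve.

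The underlying question is how much of a function can be seen in its projections. A Fourier argument of Jones (1992) and Barron (1993) gives a one-step gain of order $R^2$ from a residual of squared norm $R$. Donoho and Johnstone (1989) showed that harmonic functions are unfavorable for ridge approximation under the bivariate normal law. For unweighted norms, there are Sobolev estimates for the Radon transform (Natterer 1986) and quantitative Cramér–Wold theorems (Bobkov and Götze 2024; Cholaquidis 2026). Regression differs from the unweighted problems because a conditional expectation divides by the projected density. A signal in a rare subpopulation is diluted whenever the projection superimposes it on a common one.

We show that this dilution has an exact threshold, which to our knowledge is new. Under the assumptions of Section 3.1, the findings are as follows.

1. For mixtures of $J$ log-concave densities and structural dimension at most $D$, the worst-case gain from $\ell<D$ added directions has exponent $2$ if $\ell\le J$, and $1+(D-\ell)/(2s)$ if $\ell>J$. The threshold does not grow with $p$ or $D$.
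2. The obstruction is independent of the smoother and the criterion. It applies to every test that sees each observation through one adaptively chosen $\ell$-dimensional projection.
3. For homogeneous potentials and $D=p\ge3$, log-concavity is necessary as well as sufficient for two directions to be enough.
4. For a binary response and normal covariates, stopping at the first local minimum has worst-case risk at least $n^{-1/2}$. Looking two dimensions ahead restores the known-subspace rate, up to logarithms, for sufficiently smooth links.

Section 2 describes the criterion and the search. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the technical lemmas and Appendix B the main proofs.

## 2. Forward Search for the SDR Model

### 2.1. Background

Regard $m(x)=F_Y(\cdot|x)$ as an element of the Hilbert space $L^2(F_Y)$, with norm $|\cdot|$. For binary $Y$ we take $m(x)=P(Y=1|X=x)$, which changes all risks by a common factor. Write $\|g\|^2=E|g(X)|^2$. For a subspace $S$ with orthogonal projection $P_S$, let $E_S$ denote conditional expectation given $P_SX$.

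The excess risk of $S$, called $b_0^2$ by Huang and Chiang, and the best gain from $\ell$ more directions are

$$b^2(S)=\|m-E_Sm\|^2,\qquad G_\ell(S)=\sup_{T\supseteq S,\ \dim T\le\dim S+\ell}\{b^2(S)-b^2(T)\}.$$

For $T\supseteq S$,

$$b^2(S)-b^2(T)=\|E_T(m-E_Sm)\|^2=\|E_Tm-E_Sm\|^2.\tag{2.1}$$

Up to an additive constant, the population version of the profiled criterion is $\mathcal R(k)=\inf_{\dim S=k}b^2(S)$. Huang and Chiang (2017, Section 1) describe the limiting profile as strictly convex. With normal covariates it can in fact have any decreasing shape.

**Proposition 1.** Let $X\sim N(0,I_p)$, $D\le p$ and $\rho_0>\rho_1>\dots>\rho_D=0$. There are $c>0$ and a binary response with infinitely differentiable $m$ such that $\mathcal R(k)=c\rho_k$ for $0\le k\le D$.

*Proof.* See Appendix B. □

A guarantee for forward search must therefore come from a quantitative bound on $G_\ell$.

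### 2.2. Cross-Validation Estimation

Let $(X_i,Y_i)$, $i\le n$, be a random sample with binary responses. A candidate of dimension $k\ge1$ is a pair $\theta=(B,h)$, where $h=(h_1,\dots,h_k)$ is a bandwidth vector. The $p\times k$ matrix $B$ contains $I_k$ as a submatrix and has entries bounded in absolute value by a fixed constant, at least one. Every subspace has such a basis, obtained from a minor of maximal absolute value.

For a kernel $K$, put $K_u(v)=\prod_{j\le k}K\{(v_j-u_j)/h_j\}$ and

$$\widehat m_\theta(x)=\frac{\sum_iY_iK_{B^\top x}(B^\top X_i)}{\max\{1,\sum_iK_{B^\top x}(B^\top X_i)\}},\qquad \mathrm{CV}(\theta)=\frac1n\sum_i\{Y_i-\widehat m_\theta^{-i}(X_i)\}^2.\tag{2.2}$$

The superscript $-i$ indicates deletion of observation $i$. The maximum keeps the estimator defined in sparse regions. Apart from this safeguard and a common factor, (2.2) is criterion (2.8) of Huang and Chiang.

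Let $\mathrm{CV}(k)$ be the minimum over candidates of dimension $k$. For $k=0$, the estimator is the sample mean.

### 2.3. Computational Algorithm

The search with look-ahead $\ell\ge1$ selects

$$\widehat d_\ell=\min\{d\ge0:\ \mathrm{CV}(d)\le \mathrm{CV}(k)\text{ for all }d<k\le\min(d+\ell,p)\}.\tag{2.3}$$

It returns the minimizing fit $\widehat m_\ell$ of that dimension. The algorithm of Huang and Chiang is the case $\ell=1$, and $\ell=p$ gives the global minimizer.

## 3. Theoretical Properties

### 3.1. Notations and Assumptions

Fix $D\le p$, an integer $s>D/2$ and $L>0$. Let $\mathcal M$ consist of the Hilbert-valued $C^s$ functions $m$ such that $|m|\le1$, all derivatives of orders $1,\dots,s$ along unit vectors are bounded by $L$, and $m=m\circ P_{S_0}$ for some $D$-dimensional subspace $S_0$. Let $\mathcal M_b$ be the subclass of binary models with $1/4\le m\le3/4$.

We use the following conditions.

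**A1.** The density of $X$ is $f=\sum_{j=1}^Je^{-V_j}$, where each $V_j:\mathbb R^p\to\mathbb R$ is convex and $V_j(x)\le C(1+|x|)^C$.

**A2.** The kernel is symmetric, Lipschitz, supported on $[-1,1]$ and of order $q$, with $2\le q\le s$. Each $V_j$ is $C^q$ with polynomially bounded derivatives.

**A3.** In dimension $k$, each bandwidth ranges over $[n^{-a_k},n^{-a_k'}]$, where $0<a_k'\le1/(2q+k)\le a_k<1/k$.

Condition A1 covers every mixture of at most $J$ nonsingular normal laws. For $q>\max(p/2+1,2)$, the exponents in the bandwidth constraint A0 of Huang and Chiang satisfy A3. Constants $c,C>0$ may depend on the law of $X$ and on the fixed parameters, but not on $m$, $S$ or $n$.

Call the law of $X$ **$(\ell,\kappa)$-hiding** if, for every $s$ and $L$ and all sufficiently small $\varepsilon>0$, some $m\in\mathcal M_b$ satisfies

$$Em(X)=1/2,\qquad b^2(\{0\})=\varepsilon,\qquad G_\ell(\{0\})\le\varepsilon^\kappa.\tag{3.1}$$

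### 3.2. The Gain From Additional Directions

The first theorem allows any type of response.

**Theorem 1.** Let $m\in\mathcal M$ and let $S$ be any subspace with $R=b^2(S)>0$. Put $\mu=2+\log(1/R)$.

(a) If $Ee^{c|X|}<\infty$ for some $c>0$, then $G_1(S)\ge\mu^{-C}R^2$.

(b) If A1 holds and $J<\ell\le D$, then $G_\ell(S)\ge\mu^{-C}R^{1+(D-\ell)/(2s)}$.

*Proof.* See Appendix B. □

Part (a) is the Jones–Barron argument and is included for comparison. In part (b), $J$ directions are spent on isolating a region where the residual is large, one for each mixture component. The remaining directions resolve the residual there. The next theorem shows that none of these directions can be spared.

**Theorem 2.** Let $1\le\ell<D$, and consider the $\ell$-component density

$$f(x)\propto\sum_{j=1}^{\ell}\exp\{-|x|^2/2-w(x_j)\}.\tag{3.2}$$

(a) With $w(t)=t^4$, this law is $(\ell,\kappa)$-hiding for every $\kappa<2$. With $w(t)=\gamma t^2$, $\gamma>0$, it is a normal mixture and is $(\ell,\kappa)$-hiding for every $\kappa<2-2\ell/\gamma$. The standard normal law is $(1,\kappa)$-hiding for every $\kappa<2$.

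(b) For standard normal $X$ and all small $\varepsilon$, some $m\in\mathcal M_b$ has $b^2(\{0\})=\varepsilon$ and $G_\ell(\{0\})\le C\varepsilon^{1+(D-\ell)/(2s)}$.

*Proof.* See Appendix B. □

Let $\kappa^*_\ell$ be the infimum of those $\kappa$ for which every design satisfying A1 admits a bound $G_\ell(S)\ge c\{b^2(S)\}^\kappa$, uniformly in $m\in\mathcal M$ and $S$. For $\ell<D$, Theorems 1 and 2 give

$$\kappa_\ell^*=\begin{cases}2,&\ell\le J,\\ 1+\dfrac{D-\ell}{2s},&\ell\ge J+1.\end{cases}\tag{3.3}$$

Smoothness is thus of no help with $J$ directions, whereas it drives the exponent to one with $J+1$. The case $J=1$ has a converse that holds design by design.

**Theorem 3.** Let $D=p\ge3$ and $f\propto e^{-V}$. Suppose that $V$ is positive and infinitely differentiable away from the origin, and that $V(tx)=t^\alpha V(x)$ for all $t\ge0$ and some $\alpha\ge1$.

If $V$ is convex, the bound of Theorem 1(b) holds with $\ell=2$. If $V$ is not convex, the law is $(2,\kappa)$-hiding for some $\kappa>1$. Hence the two-direction exponent tends to one as $s\to\infty$ if and only if $f$ is log-concave.

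*Proof.* See Appendix B. □

A better criterion cannot recover a hidden signal from the same projections.

**Corollary 1.** Let the law of $X$ be known and $(\ell,\kappa)$-hiding, with $\kappa>0$. Suppose a test observes $(P_{T_i}X_i,Y_i)$, $i\le n$, where $\dim T_i\le\ell$ and $T_i$ may depend on earlier observations and on independent randomness. If $0<\varepsilon_n=o(n^{-1/\kappa})$, there are $m_n\in\mathcal M_b$ with $b^2(\{0\})=\varepsilon_n$ such that, for every such test of $m\equiv1/2$ against $m=m_n$, the two error probabilities sum to at least $1-o(1)$.

*Proof.* Take $m_n$ from (3.1). The Kullback–Leibler divergence of Bernoulli$(t)$ from Bernoulli$(1/2)$ is at most $4(t-1/2)^2$. By the chain rule, the divergence between the two laws of the observations is at most $4nG_\ell(\{0\})\le4n\varepsilon_n^\kappa\to0$. Apply Pinsker's inequality. □

### 3.3. Risk of the Forward Search

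Put $r_k=2q/(2q+k)$. Then $n^{-r_D}$ is the usual squared-error rate of a kernel estimator of order $q$ on a known $D$-dimensional subspace.

**Theorem 4.** Suppose that A1–A3 hold.

(a) If $\ell\ge\min(J+1,D)$ and $2s\ge(D-\ell)(2q+D-1)$, then for large $n$

$$\sup_{m\in\mathcal M_b}E\|\widehat m_\ell-m\|^2\le(\log n)^Cn^{-2q/(2q+D)}.$$

(b) If $\ell<\min(J+1,D)$, the same supremum is at most $(\log n)^Cn^{-q/(2q+D-1)}$. Moreover, there is a mixture of at most $J$ normal laws under which, for every admissible $s$ and all large $n$,

$$\sup_{m\in\mathcal M_b}E\|\widehat m_\ell-m\|^2\ge n^{-1/2}.$$

For $\ell=1$, the standard normal law has this property.

*Proof.* See Appendix B. □

Huang and Chiang take $q>D/2+1$, so that $r_D>1/2$. In this regime, and for sufficiently smooth links, $\min(J+1,D)$ is the smallest look-ahead that attains the known-subspace rate for all designs satisfying A1–A2.

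**Remark 1.** Take standard normal covariates, $D=3$, $q=4$ and $s=7$, which corresponds to the link smoothness assumed by Huang and Chiang. The first local minimum has worst-case risk at least $n^{-1/2}$. Looking two dimensions ahead gives $n^{-8/11}$, up to logarithms.

## 4. Concluding Remarks and Discussion

The depth to which a forward search must look is governed by the geometry of the covariate distribution. For the smooth models considered here, two steps suffice for a log-concave population, and each further log-concave subpopulation can require one more.

The lower bounds concern uniform performance, so they do not contradict consistency at a fixed distribution. The hiding examples use regions of low density. Such regions occur in the normal and normal-mixture designs simulated by Huang and Chiang, but are excluded by their formal assumption that projected densities are bounded below.

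Theorem 1(b) does not cover designs with a boundary. Theorem 4 is restricted to binary responses and assumes exact minimization in each dimension, and its first part requires more smoothness as $D-\ell$ grows. The dimension $p$ is fixed throughout.

## Appendix A. Technical Lemmas

If $X$ has density $f$, let $f_T(u)=\int_{T^\perp}f(u+z)\,dz$ for $u\in T$. Then

$$\|E_T\eta\|^2=\int_T\Big|\int_{T^\perp}(\eta f)(u+z)\,dz\Big|^2\frac{du}{f_T(u)}.\tag{A.1}$$

**Lemma 1.** (a) Let $X=(X',X'')$ have independent blocks, and let $\eta$ depend only on $X'$. If $T'$ is the projection of $T$ on the first block, then $\|E_T\eta\|\le\|E_{T'}\eta\|$.

(b) Let $X\sim N(0,I_p)$ and $\psi_j(x)=\exp\{-(1-i\lambda)(x_1^2+\dots+x_j^2)/2\}$. Let $\eta_j$ be $\operatorname{Re}\psi_j$, standardized to mean zero and variance one. For large $\lambda$, $\eta_j$ is bounded uniformly in $\lambda$, its derivatives up to order $s$ are $O(\lambda^s)$, and $\|E_T\eta_j\|^2\le C\lambda^{-(j-k)}$ whenever $\dim T\le k<j$.

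*Proof.* (a) The subspace $T$ lies in the sum of $T'$ and the second block. By independence, conditioning on that sum gives $E_{T'}\eta$.

(b) By (a), we may take $T\subset\mathbb R^j$ with $\dim T=k$. Gaussian integration gives $E_T\psi_j=(2-i\lambda)^{-(j-k)/2}\psi_j\circ P_T$. Also $\operatorname{var}(\operatorname{Re}\psi_j)\to3^{-j/2}/2$. The derivative bounds follow from the Gaussian factor in $\psi_j$. □

The next lemma uses the tomographic principle that an oscillation is visible only in projections that contain its direction (Quinto 1993). We place the oscillation where all those projections dilute it.

**Lemma 2.** Let $f$ be a positive density on $\mathbb R^N$, $\ell<N\le D$, with bounded derivatives of every order outside the unit ball. Suppose that, for some $\alpha>0$,

$$-\rho^{-\alpha}\log f(\rho y)\to I(y)\quad\text{as }\rho\to\infty,$$

locally uniformly, where $I\ge0$ is continuous. For a point $x$ with $I(x)>0$ and a unit vector $\omega$, put

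$$\tau=\max_{\dim T=\ell,\ \omega\in T}\ \inf_{y\in x+T^\perp}\frac{I(y)}{I(x)}.$$

Then $f$ is $(\ell,\kappa)$-hiding for every $\kappa<2-\tau$.

*Proof.* The infimum equals $\inf_zI(x+P_{T^\perp}z)/I(x)$. It is upper semicontinuous in $T$, so the maximum exists. We may assume $\kappa>0$. Choose $\tau'>\tau$ and $\beta>0$ with $\kappa(1+2s\beta)<2-\tau'$.

Each $T_0\ni\omega$ has a $z\in T_0^\perp$ with $I(x+z)<\tau'I(x)$. The point $x+P_{T^\perp}z$ satisfies the same inequality for $T$ near $T_0$. By compactness, there are $\delta,C>0$ such that

$$|P_{T^\perp}\omega|\le\delta\ \Longrightarrow\ \text{some }y\in x+T^\perp\text{ has }|y|\le C\text{ and }I(y)\le\tau'I(x).\tag{A.2}$$

Put $\zeta=\exp\{-\rho^\alpha I(x)\}$ and $\lambda=\zeta^{-\beta}$. For a fixed nonzero smooth $\chi$ supported in the unit ball, define

$$\eta(z)=c\lambda^{-s}\chi(z-\rho x)\cos\{\lambda\omega^\top(z-\rho x)\},\qquad m=1/2+\eta-E\eta.$$

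Then $m\in\mathcal M_b$ for small fixed $c$ and large $\rho$. Within distance 2 of $\rho x$, we have $f=\zeta^{1+o(1)}$. Repeated integration by parts gives $E\eta=O(\lambda^{-j})$ for every $j$. Hence

$$b^2(\{0\})=\operatorname{var}\eta=\zeta^{1+2s\beta+o(1)}.$$

Now let $\dim T=\ell$. Only points with $|u-\rho P_Tx|\le1$ contribute to (A.1), and $f_T(u)\ge\zeta^{1+o(1)}$ at these points. There are two cases.

If $|P_{T^\perp}\omega|>\delta$, integrate by parts along $P_{T^\perp}\omega$. The inner integral in (A.1) is $O(\lambda^{-j})$ for every $j$, uniformly in $T$ and $u$. Thus $\|E_T\eta\|^2\le\zeta^2$ for large $\rho$.

If $|P_{T^\perp}\omega|\le\delta$, the fiber $u+T^\perp$ passes within distance one of $\rho y$, with $y$ as in (A.2). Therefore $f_T(u)\ge\zeta^{\tau'+o(1)}$. The inner integral is at most $\zeta^{1+o(1)}$ in absolute value, so $\|E_T\eta\|^2\le\zeta^{2-\tau'+o(1)}$.

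Centering reduces these norms. Hence $G_\ell(\{0\})\le(\operatorname{var}\eta)^\kappa$ for large $\rho$. Finally, $\operatorname{var}\eta$ is positive, continuous in $\rho$ and tends to zero, so it takes every small positive value. □

In Lemma 3 and the proof of Theorem 4, write $\Lambda=\log n$, and let $a\lesssim b$ mean $a\le\Lambda^Cb$ for large $n$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in $m\in\mathcal M_b$. Put

$$Q(S)=n^{-1}\sum_i\{Y_i-E_Sm(X_i)\}^2.$$

We use two facts about a vector $e$ with independent centered coordinates in $[-1,1]$ (Vershynin 2018, Theorems 5.2.16 and 6.1.1). First, a convex $1$-Lipschitz function of $e$, after centering, is sub-Gaussian with an absolute constant. Second, if a matrix $W$ has zero diagonal and $e'$ is an independent copy of $e$, then $\|e^\top We\|_{L^r}\le4\|e'^\top We\|_{L^r}$ for $r\ge1$.

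**Lemma 3.** Assume A1–A3. For $\theta=(B,h)$, let $S$ be the span of $B$ and $H=\prod_jh_j$. There is a nonrandom $M(\theta)$ with

$$(nH)^{-1}\le M(\theta)\lesssim|h|^{2q}+(nH)^{-1}$$

such that w.o.p., simultaneously for all $\theta$,

$$M(\theta)\lesssim \mathrm{CV}(\theta)-Q(S)\lesssim M(\theta),\qquad\|\widehat m_\theta-E_Sm\|^2\lesssim M(\theta).\tag{A.3}$$

Also w.o.p., simultaneously for all subspaces $S$ and $T$,

$$|Q(S)-Q(T)-b^2(S)+b^2(T)|\le\tfrac14\|E_Sm-E_Tm\|^2+\Lambda^3/n,\tag{A.4}$$

and $|\mathrm{CV}(0)-Q(\{0\})|+(\bar Y-EY)^2\lesssim1/n$.

*Proof.* We first fix $\theta$. All bounds are uniform in it.

*Step 1: Bias.* An integrable log-concave function decays exponentially, so $\max_i|X_i|\le\Lambda^2$ w.o.p. Let $U=B^\top X$ have density $f_U$, and put $g(u)=E(Y|U=u)$. The eigenvalues of $B^\top B$ lie in $[1,C]$.

For $|u|\le C\Lambda^2$, A1 gives $f_U(u)\ge\exp(-\Lambda^C)$. By A2, the derivatives of $f$ and $mf$ up to order $q$ are bounded by $C(1+|x|)^Cf(x)$. Split each fiber integral at a radius equal to a sufficiently large power of $\Lambda$. The outer part is then smaller than $f_U(u)$, and we obtain

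$$|\partial^jf_U(u)|+|\partial^j(gf_U)(u)|\lesssim f_U(u),\qquad |j|\le q.\tag{A.5}$$

In particular, $f_U$ varies by a factor $1+o(1)$ over a kernel window. Put $\bar g(u)=E\{K_u(U)Y\}/EK_u(U)$. Taylor's formula and (A.5) give $|\bar g-g|\lesssim|h|^q$ on this ball. Define

$$M(\theta)=\beta^2+(nH)^{-1},\qquad\beta^2=E\{(\bar g-g)^2(U)\mathbf 1(|X|\le\Lambda^2)\}.$$

*Step 2: Weights.* Fix $u$ in the same ball and put $\nu(u)=nHf_U(u)$. By Bernstein's inequality, a sample sum of a bounded function vanishing outside the window is w.o.p. within $C(\Lambda\sqrt\nu+\Lambda^2)$ of its mean. Apply this to the window indicator and to

$$K_u(U),\quad K_u^2(U),\quad K_u(U)\{g(U)-\bar g(u)\},\quad K_u(U)\{Y-\bar g(u)\}.$$

If $\nu\ge\Lambda^3$, the denominator in (2.2) is $\nu\{1+o(1)\}$. Otherwise the window has $\lesssim1$ points and the denominator is at least one. In either case the window has $\lesssim1+\nu$ points, and the weights $w_j(u)$ of the estimator satisfy

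$$\max_j|w_j|+\Big|\sum_jw_jg(U_j)-\bar g(u)\Big|^2+\Big|\sum_jw_jY_j-\bar g(u)\Big|^2\lesssim\frac1{1+\nu(u)}.\tag{A.6}$$

For $|u|\le1$, we also have $\sum_jw_j^2\ge c/(nH)$.

The integral of $f_U/(1+\nu)$ over the ball is $\lesssim(nH)^{-1}$. Since $|\widehat m_\theta|\le Cn$ always, Fubini's theorem and Markov's inequality show that the points where (A.6) fails, together with $|x|>\Lambda^2$, contribute at most $1/n$ to the integrated error w.o.p. This proves the second part of (A.3).

*Step 3: The criterion.* Apply Step 2 at each $U_i$ with observation $i$ deleted, and let $W$ be the resulting weight matrix. Its diagonal is zero. Its absolute row and column sums are $\lesssim1$, because $\nu$ is comparable at neighboring points. Thus $\|W\|_{\rm op}\lesssim1$.

Write $e_i=Y_i-g(U_i)$, $\mathbf g=(g(U_i))_i$, $\mathbf b=W\mathbf g-\mathbf g$ and $\Delta=\mathbf b+We$. Then

$$n\{\mathrm{CV}(\theta)-Q(S)\}=|\Delta|^2-2e^\top\Delta.$$

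Given the $U_i$, the $e_i$ are independent and centered, with variances $\sigma_i^2\in[3/16,1/4]$. The conditional mean of $|\Delta|^2$ is $v=|\mathbf b|^2+\sum_{ij}W_{ij}^2\sigma_j^2$.

Bernstein's inequality shows that w.o.p. $\sum_i\{1+\nu(U_i)\}^{-1}\lesssim1/H$, a positive fraction of the $U_i$ lie in the unit ball, and

$$n\beta^2/2-\Lambda^3\le\sum_i(\bar g-g)^2(U_i)\le2n\beta^2+\Lambda^3.$$

By Step 2, $c/H\le\sum_{ij}W_{ij}^2\lesssim1/H$, and $\mathbf b$ is within $\lesssim H^{-1/2}$ of the vector $((\bar g-g)(U_i))_i$. Hence $nM\lesssim v\lesssim nM$.

Conditionally on the $U_i$, convex concentration gives $\big||\Delta|-\sqrt v\big|\lesssim1$ w.o.p., and Hoeffding's inequality gives $|e^\top\mathbf b|\lesssim\sqrt v$. Decoupling, followed by these two inequalities, yields

$$\|e^\top We\|_{L^r}\le C\sqrt r\,(\sqrt v+\sqrt r\,\|W\|_{\rm op}).$$

Taking $r=\Lambda^2$ gives $|e^\top We|\lesssim\sqrt v+1$ w.o.p. Since $v\ge c/H$ grows polynomially, $|\Delta|^2-2e^\top\Delta=v\{1+o(1)\}$. This proves the first part of (A.3).

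*Step 4: Remaining claims and uniformity.* The summands of $Q(S)-Q(T)$ are bounded, have mean $b^2(S)-b^2(T)$, and have variance at most $4\|E_Sm-E_Tm\|^2$. Bernstein's inequality gives (A.4) for fixed $S,T$, with $C\Lambda^2/n$ as the last term. The claim for dimension zero follows from Hoeffding's inequality and

$$\mathrm{CV}(0)=\{n/(n-1)\}^2\{Q(\{0\})-(\bar Y-EY)^2\}.$$

For $|x|\le\Lambda^2$ and $\max_i|X_i|\le\Lambda^2$, the fitted values, $E_Sm(x)$ and $\bar g(B^\top x)$ are $n^C$-Lipschitz in $\theta$. For the fitted values this uses the denominator floor. For the other two, differentiate the fiber integrals as in (A.5). The region $|x|>\Lambda^2$ contributes less than any power of $1/n$ to the population quantities. A union bound over a net of polynomial size and sufficiently small polynomial mesh therefore makes all assertions simultaneous. □

## Appendix B. Proofs of the Main Results

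**Proof of Proposition 1.** For $t$ in a small closed ball about $t^*=(\rho_{k-1}-\rho_k)_{k=1}^D$, put

$$\eta^t=\sum_{j\le D}\sqrt{t_j}\,\eta_j,\qquad\Phi_k(t)=\sup_{\dim T=k}\|E_T\eta^t\|^2,$$

with $\eta_j$ from Lemma 1. For $i<j$, conditioning on the first $i$ coordinates gives $E\eta_i\eta_j\to0$ as $\lambda\to\infty$. Terms with $j>k$ contribute $o(1)$ to any $k$-dimensional projection. The first $k$ coordinates retain all the other terms. Hence $\Phi_k(t)=t_1+\dots+t_k+o(1)$, uniformly in $t$.

The continuous map $\Psi(t)=(\Phi_k(t)-\Phi_{k-1}(t))_k$ thus converges uniformly to the identity. For large $\lambda$, Brouwer's theorem applied to $t\mapsto t^*+t-\Psi(t)$ gives a $t$ with $\Psi(t)=t^*$. Take $m=1/2+\sqrt c\,\eta^t$ with $c$ small. Then $\mathcal R(k)=c(\Phi_D-\Phi_k)=c\rho_k$. □

**Proof of Theorem 1.** In this proof, $a\lesssim b$ means $a\le\mu^Cb$. Put $r=m-E_Sm$, so that $|r|\le2$ and $\|r\|^2=R$. Plancherel's identity applies to Hilbert-valued functions.

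(a) Let $\chi$ be a smooth cutoff on $S_0$, with values in $[0,1]$, equal to one up to radius $C\mu$ and zero beyond radius $C\mu+1$. Since $E\langle r,m\rangle=R$, the tail condition gives $E\langle r,\chi m\rangle\ge R/2$ for large $C$.

Because $s>D/2$, the Fourier transform of $\chi m$ on $S_0$ has $L^1$ norm at most $C\|\chi m\|_{H^s}\lesssim1$. By Fourier inversion, some $\xi$ satisfies $|E\{r(X)e^{i\xi^\top X}\}|\gtrsim R$. For $T=S+\mathbb R\xi$, the left side is at most $\|E_Tr\|$. Apply (2.1).

(b) *Step 1: Reduction.* Integrability and convexity give $V_j(x)\ge c|x|-C$. The marginal of $e^{-V_j}$ on any subspace is log-concave (Prékopa 1973), and its potential again satisfies

$$c|x|-C\le V_j(x)\le C(1+|x|)^C,\tag{B.1}$$

with constants independent of the subspace. The upper bound follows by integrating over a unit ball in the fiber.

We may therefore take $S+S_0$ as the ambient space. Write its dimension as $\dim S+N$, where $N\le D$. If $\ell\ge N$, the gain is $R$. Otherwise put $t=(N-\ell)/2<s$. By convexity and (B.1), the subgradients of each $V_j$ grow at most polynomially.

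*Step 2: Localizing the residual.* A ball of radius $C\mu$ carries at least $R/2$ of $\int|r|^2f$. Choose $\delta=\mu^{-C'}\le1/2$ so that every $V_j$ is $\delta^{-1}$-Lipschitz within distance 2 of this ball. Cover the ball by $\lesssim1$ balls of radius $\delta$. One of them, centered at $x_0$, carries mass $\gtrsim R$.

Let $0\le\chi\le1$ be smooth, equal to one on $B(x_0,\delta)$ and supported in $B(x_0,2\delta)$, with derivatives up to order $s$ that are $\lesssim1$. Put

$$f_0=f(x_0),\qquad a^2=\int\chi^2|r|^2\,dx.$$

On the support of $\chi$, we have $e^{-2}f_0\le f\le e^2f_0$. Since $f_0\le C$,

$$f_0a^2\gtrsim R,\qquad a^2\gtrsim R.\tag{B.2}$$

*Step 3: Isolation by $J$ directions.* Choose subgradients $v_j\in\partial V_j(x_0)$. Let $A$ be a subspace of dimension $\dim S+J$ that contains $S$ and $v_1,\dots,v_J$. Put

$$\Omega=\{x:|P_A(x-x_0)|\le2\delta\}.$$

For every $x$ in this unbounded cylinder, convexity gives

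$$V_j(x)\ge V_j(x_0)+v_j^\top P_A(x-x_0)\ge V_j(x_0)-2.$$

Thus $f(x)\le\min(e^2f_0,Ce^{-c|x|})$ on $\Omega$.

If $T\supseteq A$ and $u\in T\cap\Omega$, the whole fiber $u+T^\perp$ lies in $\Omega$. Integrating over it and using (B.1), we obtain

$$f_T(u)\le Cf_0(1+|\log f_0|)^p\lesssim f_0.$$

Put $g=rf\mathbf 1_\Omega$. The Fourier transform on $T$ of the fiber integral of $g$ is the restriction of $\widehat g$ to $T$. By (A.1) and Plancherel's identity,

$$\|E_Tr\|^2\gtrsim f_0^{-1}\int_T|\widehat g(\xi)|^2\,d\xi.\tag{B.3}$$

*Step 4: The remaining directions.* Take $T=A\oplus\Gamma$, where $\Gamma$ is a uniformly distributed subspace of $A^\perp$ of dimension $\ell-J\ge1$. Its codimension in $A^\perp$ is $2t$. Write $\xi'=P_{A^\perp}\xi$. Averaging (B.3) in polar coordinates, as in the classical Radon estimates, gives

$$G_\ell(S)\gtrsim f_0^{-1}\int|\widehat g(\xi)|^2|\xi'|^{-2t}\,d\xi.\tag{B.4}$$

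Let $\phi=\chi^2r$. The function $E_Sm$ is constant along $A^\perp$, so the derivatives of $\phi$ along $A^\perp$ up to order $s$ are $\lesssim1$. No smoothness of $f$ or of $E_Sm$ is used here. Consequently $\int|\widehat\phi|^2|\xi'|^{2s}\lesssim1$, while $\int|\widehat\phi|^2\le Ca^2$. Hölder's inequality gives

$$\int|\widehat\phi|^2|\xi'|^{2t}\lesssim a^{2(1-t/s)}.$$

On the other hand, $\int\langle g,\phi\rangle=\int\chi^2|r|^2f\ge e^{-2}f_0a^2$. Parseval's identity and the Cauchy–Schwarz inequality imply

$$\int|\widehat g|^2|\xi'|^{-2t}\gtrsim f_0^2a^{2+2t/s}.$$

Combining this with (B.2) and (B.4) yields

$$G_\ell(S)\gtrsim(f_0a^2)(a^2)^{t/s}\gtrsim R^{1+t/s}\ge R^{1+(D-\ell)/(2s)}.\qquad\square$$

**Proof of Theorem 2.** (a) By Lemma 1(a), it suffices to work in $\mathbb R^{\ell+1}$. Apply Lemma 2 with $x=e_1+\dots+e_\ell$ and $\omega=e_{\ell+1}$.

An $\ell$-dimensional $T\ni\omega$ has a unit normal $v\in\operatorname{span}(e_1,\dots,e_\ell)$. Some $j\le\ell$ has $|v_j|\ge\ell^{-1/2}$. The point $y=x-v/v_j$ lies in $x+T^\perp$ and satisfies $y_j=0$ and $|y|\le2\sqrt\ell$.

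For $w(t)=t^4$, we have $I(z)=\min_{j\le\ell}z_j^4$, so $\tau=0$. For $w(t)=\gamma t^2$, we have $I(z)=|z|^2/2+\gamma\min_{j\le\ell}z_j^2$, so $\tau\le2\ell/\gamma$. For the standard normal law and $\ell=1$, the point $y$ is the origin, so $\tau=0$.

(b) Take $m=1/2+c\lambda^{-s}\eta_D$ with $c$ small. By Lemma 1(b), $m\in\mathcal M_b$, $b^2(\{0\})=c^2\lambda^{-2s}$ and $G_\ell(\{0\})\le C\lambda^{-2s-(D-\ell)}$. □

**Proof of Theorem 3.** If $V$ is convex, A1 holds with $J=1$, and Theorem 1(b) applies.

Suppose $V$ is not convex. We claim that there are $x\ne0$ and $y$ with

$$\nabla V(x)^\top(y-x)=0,\qquad V(y)<V(x).\tag{B.5}$$

Assume otherwise, and put $\varphi=V^{1/\alpha}$. Euler's identity gives $\nabla\varphi(x)^\top x=\varphi(x)$. If $\nabla\varphi(x)^\top y>0$, rescaling $y$ onto the tangent hyperplane at $x$ shows that $\varphi(y)\ge\nabla\varphi(x)^\top y$. The same inequality is trivial when its right side is nonpositive. Hence $\varphi(y)=\sup_{x\ne0}\nabla\varphi(x)^\top y$ is convex, and so is $V=\varphi^\alpha$. This contradiction proves (B.5).

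Since $p\ge3$, there is a unit vector $\omega$ orthogonal to both $\nabla V(x)\ne0$ and $y-x$. Let $T$ be a two-dimensional subspace containing $\omega$. If $\nabla V(x)\notin T$, then $V$ decreases from $x$ in the direction $-P_{T^\perp}\nabla V(x)$. If $\nabla V(x)\in T$, then $T=\operatorname{span}\{\omega,\nabla V(x)\}$, and $y\in x+T^\perp$.

In both cases $\inf_{x+T^\perp}V<V(x)$. Lemma 2 applies with $I=V$. Its maximum is attained, so $\tau<1$. □

**Proof of Theorem 4.** Work on the event of Lemma 3. Its complement contributes $o(1/n)$ to the risk, since $|\widehat m_\ell|\le Cn$.

*Upper bounds.* Write $d=\widehat d_\ell$, and let $\widehat S$ be the selected subspace. First,

$$\mathrm{CV}(d)\le \mathrm{CV}(k)\quad\text{for every }k\le\min(d+\ell,p).$$

For $k\ge d$ this is (2.3). For $k<d$, some $k'\in(k,k+\ell]$ has a smaller criterion value, and iteration reaches $[d,d+\ell]$.

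Let $T$ have dimension $k$ with $1\le k\le d+\ell$, and suppose that $T\supseteq\widehat S$ or $T=S_0$. In either case, $\|E_Tm-E_{\widehat S}m\|^2=b^2(\widehat S)-b^2(T)$. Fit $T$ with all bandwidths equal to $n^{-1/(2q+k)}$. By (A.3), $\mathrm{CV}(d)\le Q(T)+\Lambda^Cn^{-r_k}$. Applying Lemma 3 to the selected fit now gives

$$b^2(\widehat S)-b^2(T)+\|\widehat m_\ell-E_{\widehat S}m\|^2\lesssim n^{-r_k}.\tag{B.6}$$

The loss itself is

$$\|\widehat m_\ell-m\|^2=b^2(\widehat S)+\|\widehat m_\ell-E_{\widehat S}m\|^2.$$

If $d+\ell\ge D$, take $T=S_0$. The loss is then $\lesssim n^{-r_D}$, which implies both upper bounds.

If $d+\ell\le D-1$, take the supremum in (B.6) over $T\supseteq\widehat S$. This gives

$$G_\ell(\widehat S)+\|\widehat m_\ell-E_{\widehat S}m\|^2\lesssim n^{-r_{D-1}}.$$

We may assume $b^2(\widehat S)\ge1/n$, so that $\mu\le2+\Lambda$ in Theorem 1. Part (a) of that theorem gives $b^2(\widehat S)\lesssim n^{-r_{D-1}/2}$, which is the upper bound in Theorem 4(b).

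Under the hypotheses of Theorem 4(a), we have $\ell>J$ in the present case, and

$$1+\frac{D-\ell}{2s}\le1+\frac1{2q+D-1}=\frac{r_{D-1}}{r_D}.$$

Theorem 1(b) therefore gives $b^2(\widehat S)\lesssim n^{-r_D}$.

*Lower bound.* Put $a_*=\min_ka_k'>0$ and choose $\kappa\in(2-2a_*,2)$. By Theorem 2(a), some mixture of $\ell\le J$ normal laws is $(\ell,\kappa)$-hiding. For $\ell=1$, the standard normal law may be used. Take $m$ as in (3.1) with $\varepsilon=2n^{-1/2}$.

Every candidate of positive dimension has $H\le n^{-a_*}$. By Lemma 3, for $1\le k\le\ell$ and large $n$,

$$\mathrm{CV}(k)-\mathrm{CV}(0)\ge\Lambda^{-C}n^{-1+a_*}-\tfrac54(2n^{-1/2})^\kappa-\Lambda^C/n>0.$$

Thus $\widehat d_\ell=0$ w.o.p. The fitted function is then constant, and its loss is at least $b^2(\{0\})=2n^{-1/2}$. Taking expectations completes the proof. □
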